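\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\DeclareMathOperator{\Arg}{Arg}
\newcommand{\bigo}{\textup{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\e}{\textup{e}}
\newcommand{\ii}{\textup{i}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{An Elementary Average-Case Analysis of\\ Phase-Shift Fourier Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the Phaseshift method of Lawlor, Wang and Christlieb recovers a random signal with $k$ frequencies and bandwidth $N$ in expected time $\Theta(k\log k)$, from an expected $\Theta(k)$ samples. First-moment estimates replace the Markov chain and the probabilistic recurrence theorem of the original analysis. That analysis treats the residues of the frequencies as freshly random in each round, and ours makes no such assumption. For the original adaptive sample lengths we prove the bounds when $N$ is large in terms of $k$. For sample lengths fixed in advance we prove them for every $N\ge k$. We also prove the accompanying tail bounds, with a correction to the far tail, and show that a correction is necessary.
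\end{abstract}

\section{Introduction}
\label{sec:intro}

The Fast Fourier Transform (FFT) finds the spectrum of a signal of bandwidth $N$ in $\bigo(N\log N)$ operations. If only $k$ frequencies are present, one would like to pay only for an FFT of length about $k$. The main result of Lawlor, Wang and Christlieb~\cite{LWC} is that a deterministic algorithm achieves this on average, when the frequencies and phases are random and the signal can be sampled anywhere. This paper concerns the proof of that result.

\subsection{Related Work}

Iwen~\cite{Iwen} separated frequencies by short transforms of coprime lengths, obtaining a deterministic algorithm with cost quadratic in $k$. The Phaseshift algorithm of~\cite{LWC} pairs each short transform with a time-shifted copy. The pair shows which residue classes hold a single frequency and identifies those frequencies, which are then removed. Hassanieh, Indyk, Katabi and Price~\cite{HIKP} independently used phase differences in a randomized algorithm with runtime $\bigo(k\log N)$.

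The analysis in~\cite[Section 4]{LWC} solves a Markov chain to count collisions among independent uniform residues. It applies this count to every round through a theorem of Karp~\cite{Karp}, and it uses non-equispaced FFTs to subtract the known terms. The passage from one round to all rounds needs justification. The survivors of a round are not a uniform sample, and residues modulo several primes cannot be independent and uniform once the product of the primes exceeds $N$.

Related bounds were later proved in the more restrictive setting of discrete samples. Pawar and Ramchandran~\cite{PR} use $\bigo(k)$ samples and $\bigo(k\log k)$ operations, and succeed with high probability, when $k=\bigo(N^\delta)$ for a fixed $\delta<1$ and $N$ factors suitably. Their proof uses density evolution for sparse-graph codes. Ghazi et al.~\cite{GHIKPS} use syndrome decoding and polynomial root finding to obtain runtime $\bigo(k\log k+k(\log\log N)^{\bigo(1)})$ for random supports. The recent deterministic method of Flouro and Chadwick~\cite{FC} takes $N$ to be a product of chosen primes, and its fast path is conditional on the absence of collisions.

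Several of our tools are borrowed. Subtraction of known terms from the bins comes from~\cite{HIKP}, as does the pattern of bounding collisions pair by pair and summing a geometric series. An aliasing test that is almost surely correct for random coefficients appears in~\cite{PR}. Tables of decreasing size are familiar in hashing~\cite{BK,FLOS}, where each table has its own random hash function. We also use Kruskal's greedy forest~\cite{Kruskal} and a union bound over witness trees, as in~\cite{Vocking}. We have not seen elsewhere the combination in Lemmas~\ref{lem:tree} and~\ref{lem:fixed}, which needs no independence between rounds.

\subsection{New Results}

We prove that Phaseshift has expected runtime $\Theta(k\log k)$ and expected sampling complexity $\Theta(k)$, with constants independent of $N$, in two settings.
\begin{itemize}
\item[(A)] The sample lengths are adaptive, as in~\cite{LWC}, and $N$ is large in terms of $k$. This is the regime in which the independence assumed in~\cite{LWC} becomes accurate. The proof rests on a one-line count of colliding pairs.
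\item[(B)] The sample lengths are fixed in advance, and $N\ge k$ is arbitrary. The proof is a count of trees. It gives a deterministic algorithm with the claimed complexities at every bandwidth.
\end{itemize}
No lemma of~\cite{LWC} is assumed. Beyond the ordinary FFT we quote only Chebyshev's estimate for primes, the Chinese Remainder Theorem for (A), and Cayley's formula for (B).

It is also asserted in~\cite{LWC} that, for every $t$, the runtime is $\bigo(tk\log k)$ and the number of samples is $\bigo(tk)$ except with probability $10^{-t}$. We prove this for $1\le t\le k/\log k$, and for all $t$ with an additional term. The unrestricted assertion is false (Proposition~\ref{prop:tail}).

Section~\ref{sec:prelim} fixes notation and proves two lemmas. Section~\ref{sec:algs} describes the algorithms, section~\ref{sec:avg} analyzes them, and section~\ref{sec:conclusion} records what is left open.

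\section{Mathematical Background}
\label{sec:prelim}

\subsection{Preliminaries}

Let $2\le k\le N$, and take logarithms to base two. We consider signals
\[
S(x)=\sum_{j=1}^k a_j\e^{2\pi\ii\omega_jx},\qquad a_j=\e^{2\pi\ii\theta_j},
\]
where the $\omega_j$ are distinct integers in $[-N/2,N/2)$. Sampling $S$ has unit cost. So do exact arithmetic, comparisons, integer remainders, exponentials and the argument $\Arg\in[-\pi,\pi)$.

Put $\eps=1/(2N)$ and $z_j=\e^{2\pi\ii\eps\omega_j}$. For a sample length $p$, a residue $h$ modulo $p$, and $m\in\{0,1\}$, orthogonality of the $p$-th roots of unity gives
\begin{equation}\label{eq:bins}
D_m[h]:=\frac1p\sum_{n=0}^{p-1}S\Bigl(\frac np+m\eps\Bigr)\e^{-2\pi\ii nh/p}
=\sum_{j:\ \omega_j\equiv h\ (\mathrm{mod}\ p)}a_jz_j^m .
\end{equation}
Bluestein's FFT~\cite{Bluestein} computes both arrays in $\Theta(p\log p)$ operations, for any $p\ge2$. If the last sum contains only the index $j$, then
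\begin{equation}\label{eq:read}
a_j=D_0[h],\qquad \omega_j=\frac1{2\pi\eps}\Arg\frac{D_1[h]}{D_0[h]}.
\end{equation}
Two frequencies \emph{collide} modulo $p$ if they are congruent modulo $p$.

\subsection{Technical Lemmas}

The first lemma shows that the magnitude test of~\cite{LWC} works with one fixed shift, for almost all phases.

\begin{lemma}\label{lem:test}
Fix the frequencies. For almost every $(\theta_1,\dots,\theta_k)\in[0,1)^k$, the sets $I\subseteq\{1,\dots,k\}$ that satisfy
\[
\Bigl|\sum_{j\in I}a_jz_j\Bigr|=\Bigl|\sum_{j\in I}a_j\Bigr|\ne0
\]
are exactly the singletons.
\end{lemma}
\begin{proof}
Singletons satisfy the condition and the empty set does not. If $|I|\ge2$, the difference of the squared magnitudes is
\[
\sum_{i,j\in I,\ i\ne j}(z_i\overline{z_j}-1)\,\e^{2\pi\ii(\theta_i-\theta_j)}.
\]
The $z_j$ are distinct, so this is a nonzero trigonometric polynomial in $\theta$, and its zero set has measure zero. There are finitely many sets $I$.
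\end{proof}

The second lemma is needed only for (B). Its edges will be collisions, labelled by the round in which they occur. It says that a late collision forces a large tree made mostly of early ones.

\begin{lemma}\label{lem:tree}
Let $G$ be a finite loopless multigraph whose edges have positive integer labels, with at most two edges between any two vertices. Suppose that each vertex meeting a label $\ell$ also meets all the labels $1,\dots,\ell-1$. If the label $L$ occurs, then $G$ contains a tree with $n\ge L/2$ edges whose labels have product at most $4^n$.
\end{lemma}
\begin{proof}
Scan the edges in increasing order of label, keeping those that do not close a cycle. Suppose a kept edge of label $\ell$ joins trees with $r$ and $s$ vertices. Each endpoint has at least $(\ell-1)/2$ neighbors along edges of smaller label, and these already lie in its tree. Hence
\[
\ell\le2\min(r,s)\le\frac{4rs}{r+s}.
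\]
It follows by induction that every tree formed, if it has $s$ vertices, has label product at most $4^{s-1}/s$. This is clear for $s=1$, and the inductive step is
\[
\frac{4^{r-1}}{r}\cdot\frac{4^{s-1}}{s}\cdot\frac{4rs}{r+s}=\frac{4^{r+s-1}}{r+s}.
\]
A vertex meeting the label $L$ has at least $L/2$ neighbors, and its final tree contains them all.
\end{proof}

\section{Algorithms}
\label{sec:algs}

Algorithm~\ref{alg} is the loop of~\cite{LWC}, with the exact aliasing test. Known terms are subtracted after the FFT, which by~\eqref{eq:bins} gives the same arrays as subtracting them from the samples. We call one pass through the loop a \emph{round}. The two versions below differ only in the thresholds $x_\ell$.

\begin{algorithm}[ht]
\caption{\textsc{Phaseshift}}
\label{alg}
\begin{algorithmic}[1]
\STATE $F\gets\emptyset$, $\ell\gets1$
\WHILE{$|F|<k$}
\STATE $p_\ell\gets$ the least prime $\ge x_\ell$ not among $p_1,\dots,p_{\ell-1}$
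\STATE compute $D_0$ and $D_1$ in~\eqref{eq:bins} with $p=p_\ell$
\FOR{$(\omega,a)\in F$ and $m\in\{0,1\}$}
\STATE subtract $a\e^{2\pi\ii m\eps\omega}$ from $D_m[\omega\bmod p_\ell]$
\ENDFOR
\FOR{each $h$ with $|D_1[h]|=|D_0[h]|\ne0$}
\STATE add the pair $(\omega,a)$ given by~\eqref{eq:read} to $F$
\ENDFOR
\STATE $\ell\gets\ell+1$
\ENDWHILE
\STATE \textbf{return} $F$
\end{algorithmic}
\end{algorithm}

\subsection{Non-adaptive}

Put $c_0=2^{14}$ and $L=\lceil2\log k\rceil$, and let
\begin{equation}\label{eq:fixed}
x_\ell=\begin{cases}c_0k/\ell^2,&\ell\le L,\\ c_0k,&\ell>L.\end{cases}
\end{equation}
The sequence $p_1,p_2,\dots$ then depends only on $k$, and the signal determines only when the algorithm stops. The first $L$ thresholds sum to less than $2c_0k$, and later rounds will rarely be needed. We have not optimized $c_0$.

\subsection{Adaptive}

Let $k_\ell$ be the value of $k-|F|$ at the start of round $\ell$, with $k_\ell=0$ once the algorithm has stopped. For a constant $c>1$ let
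\begin{equation}\label{eq:adaptive}
x_\ell=ck_\ell .
\end{equation}
This is the threshold of~\cite{LWC}, where $c=5$. The pseudocode there allows a prime to be reused. We require a new prime in each round, as its authors do in their later description~\cite[Section 2.1]{CLW}. The remark at the end of section~\ref{sec:main} explains why this matters.

\section{Average-case analysis}
\label{sec:avg}

Write $R$ for the number of rounds, $M$ for the number of samples and $T$ for the runtime. We first bound $M$ and $T$ in terms of $R$ and the thresholds. We then describe the signal model, estimate collisions, and deduce the theorem.

\subsection{While loop runtime and sampling complexity}

Chebyshev's estimate states that the number $\pi(x)$ of primes up to $x\ge2$ is $\Theta(x/\log x)$, so the $n$-th prime is $\bigo(n\log 2n)$~\cite{HW}. Since $p_\ell$ is at most the $(\pi(x_\ell)+\ell)$-th prime, we have $p_\ell=\bigo(x_\ell+\ell\log2\ell)$.

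Round $\ell$ takes $2p_\ell$ samples. Its subtractions cost $\bigo(k)$. Everything else, including a sieve to find $p_\ell$, costs $\bigo(\ell+p_\ell\log p_\ell)$. The primes are distinct, so $\sum_{\ell\le R}\ell\le M$. Therefore
\begin{equation}\label{eq:cost}
M=\bigo\Bigl(\sum_{\ell\le R}x_\ell+R^2\log2R\Bigr),\qquad T=\bigo(kR+M\log M).
\end{equation}

\subsection{Random signal model}

We use the model of~\cite{LWC}. The frequencies are drawn uniformly without replacement from the $N$ integers in $[-N/2,N/2)$. The phases $\theta_j$ are uniform on $[0,1)$, independent of each other and of the frequencies.

We discard the null event excluded by Lemma~\ref{lem:test}. By induction on the rounds, every pair in $F$ is then correct, and round $\ell$ recovers exactly those remaining frequencies that collide with no other remaining frequency modulo $p_\ell$.

\begin{lemma}\label{lem:prob}
Let $N\ge2k$.
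\begin{itemize}
\item[\rm(i)] Fix a tree on a subset of $\{1,\dots,k\}$ and a positive integer $d_e$ for each edge $e$. The probability that $d_e\mid\omega_i-\omega_j$ for every edge $e=ij$ is at most $\prod_e(2/d_e)$.
\item[\rm(ii)] Fix $u$ distinct primes, each at least $y$. The probability that some frequency has a collision modulo every one of them is at most $k(2k/y)^u$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), root the tree and reveal its frequencies with parents before children. Each child is uniform on more than $N/2$ unused values, of which at most $(N-1)/d_e$ are congruent to its parent modulo $d_e$.

For (ii), choose the index of the frequency and a partner for each prime, in at most $k^{u+1}$ ways. This gives a star with at most $u$ edges. Apply (i), taking $d_e$ to be the product of the primes assigned to the edge $e$.
\end{proof}

\subsection{First-Moment Analysis of Collisions}

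We begin with the adaptive lengths.

\begin{lemma}\label{lem:adaptive}
With the thresholds~\eqref{eq:adaptive}, there is $N_0(k,c)$ such that
\[
\E k_{\ell+1}\le2kc^{-\ell}\qquad\text{for all $\ell\ge0$ and $N\ge N_0(k,c)$.}
\]
\end{lemma}
\begin{proof}
First run the removal process with residues that are uniform and independent over all indices and all primes. Each $p_\ell$ is new, so given the past, each remaining pair collides with probability $1/p_\ell$. Thus
\[
\E[k_{\ell+1}\mid\text{earlier rounds}]\le k_\ell^2/p_\ell\le k_\ell/c,
\]
and $\E k_{\ell+1}\le kc^{-\ell}$ in this process. For fixed $k$ and $\ell$, only finitely many primes can occur in the first $\ell$ rounds. As $N\to\infty$ the true frequencies become independent and uniform modulo the product of these primes. By the Chinese Remainder Theorem, their residues converge in law to those just considered. This proves the lemma for any finite range of $\ell$.

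For large $\ell$ we use a bound valid for all $N\ge2k$. Put $y=4ck$. At most $y$ rounds use primes up to $y$. All thresholds are below $y$, so the primes above $y$ are used in increasing order with none skipped. A frequency that survives $\ell>y$ rounds therefore has a collision modulo each of the first $\ell-\lfloor y\rfloor$ primes above $y$. Lemma~\ref{lem:prob}(ii) gives $\E k_{\ell+1}\le k^2(2c)^{y-\ell}$, which is at most $kc^{-\ell}$ once $2^\ell\ge k(2c)^y$.
\end{proof}

For the non-adaptive lengths no limit is needed.

\begin{lemma}\label{lem:fixed}
With the thresholds~\eqref{eq:fixed}, we have $\P[R>L+u]=\bigo(10^{-u})$, uniformly over $2\le k\le N$ and integers $u\ge0$.
\end{lemma}
\begin{proof}
If $N<2k$ then $p_1>N$ and $R=1$, so assume $N\ge2k$. For each $\ell\le L$, join distinct indices $i,j$ by an edge labelled $\ell$ if $\omega_i$ and $\omega_j$ both remain at the start of round $\ell$ and collide modulo $p_\ell$. A vertex meeting the label $\ell$ survived every earlier round, so it meets every smaller label. If $R>L$, the label $L$ occurs. In that case either some pair is joined by three edges, or there is a tree as in Lemma~\ref{lem:tree}.

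Three parallel edges make a difference $\omega_i-\omega_j$ divisible by a product of three of $p_1,\dots,p_L$. By Lemma~\ref{lem:prob}(i), this has probability at most
\[
k^2\Bigl(\sum_{\ell\le L}\frac1{p_\ell}\Bigr)^3\le\frac{L^9}{c_0^3k}=\bigo(k^{-1/2}).
\]

Next fix a tree with $n$ edges and labels $\ell_e\le L$ satisfying $\prod_e\ell_e\le4^n$. By the same lemma it occurs with probability at most
\[
\prod_e\frac{2\ell_e^2}{c_0k}\le\Bigl(\frac{2\cdot4^4}{c_0k}\Bigr)^n\prod_e\ell_e^{-2}=(32k)^{-n}\prod_e\ell_e^{-2}.
\]
Since $\sum_\ell\ell^{-2}<2$, the sum over such labellings is at most $(16k)^{-n}$. By Cayley's formula, the number of trees with $n$ edges on subsets of $\{1,\dots,k\}$ is $\binom k{n+1}(n+1)^{n-1}\le(\e k)^{n+1}$. So a tree as in Lemma~\ref{lem:tree} exists with probability at most
\[
\e k\sum_{n\ge L/2}(\e/16)^n\le\e k\sum_{n\ge\log k}4^{-n}\le\frac4k .
\]

Thus $\P[R>L]\le Ck^{-1/2}$ for an absolute constant $C$. Lemma~\ref{lem:prob}(ii), applied to $p_{L+1},\dots,p_{L+u}$, also gives $\P[R>L+u]\le k2^{-13u}$. Taking a weighted geometric mean of the two bounds,
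\[
\P[R>L+u]\le\bigl(Ck^{-1/2}\bigr)^{2/3}\bigl(k2^{-13u}\bigr)^{1/3}\le C^{2/3}10^{-u}.\qedhere
\]
\end{proof}

\subsection{Average-case runtime and sampling complexity}
\label{sec:main}

\begin{thm}\label{thm:main}
Run Algorithm~\ref{alg} on a random signal with $k\ge2$ frequencies, using either
\begin{itemize}
\item[\rm(A)] the adaptive thresholds~\eqref{eq:adaptive}, with $c>1$ and $N\ge N_0(k,c)$, or
\item[\rm(B)] the non-adaptive thresholds~\eqref{eq:fixed}, with any $N\ge k$.
\end{itemize}
Almost surely it stops and returns the signal exactly, and
\[
\E T=\Theta(k\log k),\qquad\E M=\Theta(k).
\]
For each integer $t\ge1$ put $b_t=tk+t^2\log t$. With probability at least $1-10^{-t}$,
\begin{equation}\label{eq:tail}
M=\bigo(b_t)\quad\text{and}\quad T=\bigo(b_t\log b_t).
\end{equation}
For $t\le k/\log k$ these bounds are $\bigo(tk)$ and $\bigo(tk\log k)$. The implied constants depend only on $c$ in {\rm(A)} and are absolute in {\rm(B)}.
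\end{thm}
\begin{proof}
We claim that, with probability at least $1-10^{-t}$,
\begin{equation}\label{eq:claim}
R=\bigo(\log k+t)\quad\text{and}\quad\sum_{\ell\le R}x_\ell=\bigo(tk).
\end{equation}
In case (B) this is Lemma~\ref{lem:fixed} with $u=t+\bigo(1)$. In case (A), Lemma~\ref{lem:adaptive} and Markov's inequality give
\[
\P\bigl[R>\lceil\log_ck\rceil+u\bigr]\le2c^{-u},\qquad
\P\Bigl[\sum_{\ell>u}k_\ell>k\Bigr]\le\frac{2c^{-u}}{1-1/c}.
\]
Since $\sum_{\ell\le u}k_\ell\le uk$, a suitable $u=\bigo(t)$ proves the claim.

In particular the algorithm stops almost surely, and we have seen that its output is correct. Substituting~\eqref{eq:claim} into~\eqref{eq:cost} gives~\eqref{eq:tail}. As $b_t\le2kt^3$, summing~\eqref{eq:tail} against the weights $10^{1-t}$ gives the upper bounds on the expectations. The first round alone gives the lower bounds, because $p_1\ge k$. Finally, $t\le k/\log k$ implies $b_t\le2tk\le2k^2$.
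\end{proof}

This completes the proof of the main result. The next proposition shows that $b_t$ cannot be replaced by $tk$ for all $t$, for any of the usual choices of sample lengths.

\begin{prop}\label{prop:tail}
Fix $k\ge2$. Replace line 3 of Algorithm~\ref{alg} by any rule that chooses a positive integer $p_\ell$ from $N$, the counts $k_1,\dots,k_\ell$ and independent random bits. For every integer $n\ge1$ and all sufficiently large $N$,
\[
\P[M>2n]\ge\tfrac12\,n^{-(k-1)\sqrt{2n}}.
\]
Hence neither $M$ nor $T$ has an exponential tail bound that is uniform in $N$.
\end{prop}
\begin{proof}
Fix the random bits, and list the lengths the rule would choose if nothing were ever recovered. Take the longest initial segment with sum at most $n$. It has at most $\sqrt{2n}$ distinct values, so their least common multiple $Q$ is at most $n^{\sqrt{2n}}$. If all $k$ frequencies are congruent modulo $Q$, these rounds recover nothing and another round follows, so $M>2n$. As $N\to\infty$ the probability of this congruence tends to $Q^{1-k}$, uniformly over the finitely many possible $Q$. The last assertion follows from $T\ge M$ and $\sqrt n\log n=o(n)$.
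\end{proof}

\noindent{\bf Remark.} If the lengths are bounded in terms of $k$, one modulus $Q$ defeats all of them. With the exact test and $N$ large, the loop then runs forever with positive probability, and its expected cost is infinite. This applies to the pseudocode of~\cite{LWC} read literally, including its Las Vegas option. The requirement of a new prime in line 3 removes the problem.

\section{Conclusion}
\label{sec:conclusion}

The average-case bounds for Phaseshift follow from first moments. At large bandwidth it is enough to count colliding pairs. With the thresholds~\eqref{eq:fixed}, counting trees of collisions gives the same bounds at every bandwidth.

We have not proved that the adaptive thresholds~\eqref{eq:adaptive} achieve these bounds for every $N$, and the argument of~\cite{LWC} does not establish this either. Our result for all $N$ uses different thresholds, with a constant far too large for practice. The analysis also assumes exact arithmetic and noiseless samples, and it does not cover the positive tolerance used in numerical implementations of the aliasing test.

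\end{document}
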